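# A SHORT PROOF OF THE DUAL REPRESENTATION OF EXTENDED POLYHEDRAL RISK MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the duality theorem of Guigues and Römisch for multiperiod extended polyhedral risk measures with affine right-hand sides on $L_p$, $1\le p<\infty$. Under complete recourse and dual feasibility, such a risk measure is finite, convex, and Lipschitz continuous. Both it and its conjugate are optimal values of explicit dual linear programs, and these values are attained. The proof retracts the space onto one deterministic polyhedron, coordinate by coordinate, and then applies the Hahn–Banach theorem. Dual feasibility must include the nonnegativity of the inequality multipliers, which is missing from the printed statement. Under complete recourse, the condition with this sign is also necessary for finiteness.

**Key words.** extended polyhedral risk measure, multistage stochastic programming, duality, Fourier–Motzkin elimination, error bound

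**AMS subject classifications.** 90C15, 90C46, 91B30

## 1. Introduction.

Fix a filtration $\mathcal F_1\subseteq\cdots\subseteq\mathcal F_T$ on a probability space $(\Omega,\mathcal F,\mathbb P)$ and an exponent $p\in[1,\infty)$. To revenues $z_t\in L_p(\Omega,\mathcal F_t,\mathbb P)$, $t=1,\dots,T$, we attach the value

$$
\rho(z)=\left\{\begin{array}{l}
\inf\ \mathbb E\big[\sum_{t=1}^T c_t^\top y_t\big]\\[2pt]
y_t\in L_p(\Omega,\mathcal F_t,\mathbb P;\mathbb R^{k_t}),\quad A_ty_t\le a_t\ \text{ a.s.},\quad t=1,\dots,T,\\[2pt]
\sum_{\tau=0}^{t-1}B_{t,\tau}y_{t-\tau}=z_tb_t+\tilde b_t\ \text{ a.s.},\quad t=2,\dots,T,
\end{array}\right.\tag{1}
$$

where the matrices $A_t,B_{t,\tau}$ and the vectors $a_t,b_t,\tilde b_t,c_t$ are deterministic. Two questions arise when $\rho$ is to be used as a risk measure. Is it finite and continuous? Can $\rho$ and its conjugate be expressed through the multipliers of (1)?

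Functionals of this form were introduced by Guigues and Römisch [GR12] as an extension of the polyhedral risk measures of Eichhorn and Römisch [ER05]. Theorem 2.5 of [GR12] answers both questions under complete recourse and dual feasibility, and the coherence criteria of that paper rest on it. This is the theorem we prove. The decomposition algorithms of [GR12] are not considered here.

The proof in [GR12] forms a Lagrangian dual by interchanging minimization and expectation. It then uses results of Bonnans and Shapiro [BS00] on value functions, applies the Fenchel–Moreau theorem, and dualizes a second stochastic program. For both programs, the absence of a duality gap is inferred from the hypotheses without further argument. With finitely many scenarios this is ordinary linear programming duality; see Guigues, Shapiro, and Cheng [GSC19]. In general it needs a proof, since the nonnegative cone of an infinite-dimensional $L_p$ space has no interior point. Duality for stochastic programs with general distributions was studied by Eisner and Olsen [EO75] and Rockafellar and Wets [RW76]. Pennanen and Perkkiö [PP22] obtain dual solutions for a much wider class of convex problems, using singular functionals on Fréchet spaces of random variables.

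Our proof starts from the observation that the constraints of (1) describe a single deterministic polyhedron once $z$ is counted among the variables. A point can be moved into a polyhedron by correcting its coordinates one after another, at a distance proportional to the constraint violation. This correction is continuous and never looks at later coordinates, so it maps adapted processes to adapted processes. We use it twice:

- It makes a penalty function exact. The Hahn–Banach theorem then gives all the multipliers at once, and with them the conjugate of $\rho$.
- Under complete recourse it leaves $z$ unchanged. This gives the Lipschitz continuity of $\rho$.

Only one program is dualized, and no measurable selection or interchange theorem is needed.

The ingredients are classical. The correction is the back substitution of Fourier–Motzkin elimination (see Schrijver [Sch86]), and the distance estimate is the error bound of Hoffman [Hof52]. The passage from an error bound to multipliers through an exact penalty follows Ioffe [Iof79] and Clarke [Cla83]. Stagewise corrections of nonanticipative decisions appear in the stability analysis of Heitsch, Römisch, and Strugarek [HRS06]. Our contribution is to combine these ideas into a short and complete proof of the theorem.

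Section 2 constructs the correction and deduces duality for linear programs over adapted processes. Section 3 proves the theorem and discusses the sign condition in its hypotheses.

The following notation is used throughout:

- $|x|$ is the maximum norm of a vector, $x^+$ is its componentwise positive part, and $x_{1:j}=(x_1,\dots,x_j)$.
- $q\in(1,\infty]$ is defined by $1/p+1/q=1$.
- A space $X=\times_{t=1}^T L_p(\Omega,\mathcal F_t,\mathbb P;\mathbb R^{n_t})$ carries the norm $\|x\|=(\mathbb E|x|^p)^{1/p}$. Its dual is $X^*=\times_{t=1}^T L_q(\Omega,\mathcal F_t,\mathbb P;\mathbb R^{n_t})$, with pairing $\langle\gamma,x\rangle=\mathbb E[\gamma^\top x]$ and dual norm $\|\cdot\|_*$.
- Relations between random vectors hold componentwise and almost surely.
- $\min\emptyset=+\infty$ and $\max\emptyset=\sup\emptyset=-\infty$.

Apart from the description of $X^*$, we use two textbook facts.

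(F1) *Hahn–Banach theorem.* If $\pi$ is a real-valued sublinear function on a real vector space and $w_0$ is a point of that space, there is a linear functional $\ell\le\pi$ with $\ell(w_0)=\pi(w_0)$.

(F2) A finite continuous convex function on a Banach space has a subgradient at every point (Ekeland and Temam [ET76, Chapter I, Proposition 5.2]).

## 2. Linear programs over adapted processes.

We begin in finite dimension.

**Lemma 2.1.** *Let $S=\{x\in\mathbb R^n: Mx\le m\}$ be nonempty. There are a continuous map $R:\mathbb R^n\to S$ and a constant $K\ge0$ such that, for all $x\in\mathbb R^n$ and $j=1,\dots,n$,*

(a) *$R_j(x)$ depends only on $x_{1:j}$;*

(b) *$R_j(x)=x_j$ whenever some point of $S$ begins with $(R_{1:j-1}(x),x_j)$;*

(c) *$|R(x)-x|\le K|(Mx-m)^+|$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Write $x=(x',s)$ with $s\in\mathbb R$. Multiplying rows by positive numbers affects only $K$, so we may write the system as

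$$
f_i(x')\le s,\qquad s\le g_k(x'),\qquad h_l(x')\le0,
$$

with finitely many affine functions $f_i,g_k,h_l$. The projection of $S$ onto the first $n-1$ coordinates is then described by the inequalities $f_i-g_k\le0$ and $h_l\le0$. Let $R'$ and $K'$ be given by the induction hypothesis for this system. Put $r=R'(x')$ and $R(x)=(r,\hat s)$, where

$$
\hat s=\min\Big\{\max\big\{s,\ \max_i f_i(r)\big\},\ \min_k g_k(r)\Big\}.
$$

Thus $\hat s$ is the point nearest to $s$ in the nonempty interval $\{\sigma:(r,\sigma)\in S\}$. Hence $R$ is continuous, takes values in $S$, and satisfies (a) and (b).

For (c), let $\varepsilon=|(Mx-m)^+|$. The point $x'$ violates each projected inequality by at most $2\varepsilon$, so $|r-x'|\le2K'\varepsilon$. Let $N$ be a common Lipschitz constant of the $f_i$ and $g_k$. Then all the numbers $f_i(r)-s$ and $s-g_k(r)$ are at most $(1+2NK')\varepsilon$, and therefore so is $|\hat s-s|$. ∎

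Now group the variables and the inequalities into $T$ stages, and suppose that the inequalities of stage $t$ involve only the variables of stages $1,\dots,t$. In other words, $M=(M_{t,\tau})$ is block lower triangular, with blocks of size $r_t\times n_\tau$. Then $M$ maps

$$
X=\times_{t=1}^T L_p(\Omega,\mathcal F_t,\mathbb P;\mathbb R^{n_t})\quad\text{into}\quad W=\times_{t=1}^T L_p(\Omega,\mathcal F_t,\mathbb P;\mathbb R^{r_t}).
$$

Conditioning on $\mathcal F_t$ shows that its adjoint is

$$
(M^*\nu)_t=\sum_{\tau=t}^T M_{\tau,t}^\top\,\mathbb E[\nu_\tau|\mathcal F_t].\tag{2}
$$

For $x\in X$, we write $R(x)$ for $\omega\mapsto R(x(\omega))$. This process is adapted, by (a) and the continuity of $R$, and it is $p$-integrable by (c). Thus

$$
R(x)\in X,\qquad MR(x)\le m,\qquad \|R(x)-x\|\le K\|(Mx-m)^+\|.\tag{3}
$$

**Proposition 2.2.** *Let $M$ and $m$ be deterministic, with $M$ block lower triangular and $S=\{x\in\mathbb R^n:Mx\le m\}$ nonempty. Then, for every $\gamma\in X^*$,*

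$$
\sup\{\langle\gamma,x\rangle: x\in X,\ Mx\le m\}=\min\{\langle\nu,m\rangle:\nu\in W^*,\ \nu\ge0,\ M^*\nu=\gamma\}.
$$

*Proof.* Let $\alpha$ be the supremum. Points of $S$ are feasible constant processes, so $\alpha>-\infty$. For feasible $x$ and $\nu$ we have $\langle\gamma,x\rangle=\langle\nu,Mx\rangle\le\langle\nu,m\rangle$. It therefore suffices to assume $\alpha<\infty$ and to find a feasible $\nu$ with $\langle\nu,m\rangle\le\alpha$.

Put $C=K\|\gamma\|_*$. By (3), every $x\in X$ satisfies

$$
\langle\gamma,x\rangle\le\langle\gamma,R(x)\rangle+\|\gamma\|_*\|x-R(x)\|\le\alpha+C\|(Mx-m)^+\|.\tag{4}
$$

For $w\in W$, define

$$
\pi(w)=\inf_{x\in X}\big\{C\|(Mx+w)^+\|-\langle\gamma,x\rangle\big\}.
$$

Inequality (4) and the choice $x=0$ give, respectively, the two bounds

$$
-\alpha-C\|w+m\|\le\pi(w)\le C\|w^+\|.\tag{5}
$$

So $\pi$ is real-valued. It is sublinear because the expression in braces is sublinear in $(x,w)$. By (F1), there is a linear $\ell\le\pi$ with $\ell(-m)=\pi(-m)$.

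The upper bound in (5) shows that $\ell$ is continuous and that $\ell(w)\le0$ for $w\le0$. Hence $\ell=\langle\nu,\cdot\rangle$ for some $\nu\in W^*$ with $\nu\ge0$. Next, $\ell(-Mx)\le\pi(-Mx)\le-\langle\gamma,x\rangle$ for every $x\in X$. Applying this to $x$ and $-x$ gives $M^*\nu=\gamma$. Finally, the lower bound in (5) gives $\langle\nu,m\rangle=-\pi(-m)\le\alpha$. ∎

## 3. Extended polyhedral risk measures.

Let $Z=\times_{t=1}^T L_p(\Omega,\mathcal F_t,\mathbb P)$. The conjugate of $\rho$ is $\rho^*(z^*)=\sup_{z\in Z}\{\langle z^*,z\rangle-\rho(z)\}$ for $z^*\in Z^*$, and $\operatorname{dom}(\rho^*)=\{z^*:\rho^*(z^*)<\infty\}$. Let $n_{t,1}$ and $n_{t,2}$ be the dimensions of $a_t$ and $b_t$.

**Definition 3.1.** *The set $\Lambda$ of* dual multipliers *consists of the pairs*

$$
\lambda\in\times_{t=1}^T L_q(\Omega,\mathcal F_t,\mathbb P;\mathbb R^{n_{t,1}}),\qquad \mu\in\times_{t=2}^T L_q(\Omega,\mathcal F_t,\mathbb P;\mathbb R^{n_{t,2}})
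$$

*such that*

$$
\lambda_t\ge0,\qquad c_t+A_t^\top\lambda_t+\sum_{\tau=\max(2,t)}^T B_{\tau,\tau-t}^\top\,\mathbb E[\mu_\tau|\mathcal F_t]=0,\qquad t=1,\dots,T.\tag{6}
$$

*We also set $\zeta(\mu)=(0,-\mu_2^\top b_2,\dots,-\mu_T^\top b_T)\in Z^*$.*

Our $\lambda_t$ and $\mu_t$ are the $\lambda_{1,t}$ and $\lambda_{2,t-1}$ of [GR12]. Formulas (7)–(10) below carry the same numbers as they do there.

**Theorem 3.2.** *Let $\rho$ be given by* (1), *with $p\in[1,\infty)$. Assume*

(i) *complete recourse: $\{y_1:A_1y_1\le a_1\}\ne\emptyset$, and $\{B_{t,0}y_t:A_ty_t\le a_t\}=\mathbb R^{n_{t,2}}$ for $t=2,\dots,T$;*

(ii) *dual feasibility: there are vectors $u_t\in\mathbb R^{n_{t,1}}$ with $u_t\ge0$ and vectors $v_t\in\mathbb R^{n_{t,2}}$ such that $c_t+A_t^\top u_t+\sum_{\tau=\max(2,t)}^T B_{\tau,\tau-t}^\top v_\tau=0$ for $t=1,\dots,T$.*

*Then $\rho$ is finite, convex, and Lipschitz continuous on $Z$. For every $z\in Z$,*

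$$
\rho(z)=\max_{(\lambda,\mu)\in\Lambda}\ -\mathbb E\Big[\sum_{t=1}^T\lambda_t^\top a_t+\sum_{t=2}^T\mu_t^\top(z_tb_t+\tilde b_t)\Big]\tag{7}
$$

*and*

$$
\rho(z)=\max_{z^*\in Z^*}\{\langle z^*,z\rangle-\rho^*(z^*)\}.\tag{8}
$$

*For every $z^*\in Z^*$,*

$$
\rho^*(z^*)=\min\Big\{\mathbb E\Big[\sum_{t=1}^T\lambda_t^\top a_t+\sum_{t=2}^T\mu_t^\top\tilde b_t\Big]:(\lambda,\mu)\in\Lambda,\ \zeta(\mu)=z^*\Big\},\tag{9}
$$

*and consequently*

$$
\operatorname{dom}(\rho^*)=\{\zeta(\mu):(\lambda,\mu)\in\Lambda\}.\tag{10}
$$

*Proof.* Take $x_t=(z_t,y_t)$, in this order, as the variables of stage $t$. Write the constraints of (1) as

$$
A_ty_t\le a_t\quad(t\ge1),\qquad \pm\Big(\sum_{\tau=0}^{t-1}B_{t,\tau}y_{t-\tau}-z_tb_t\Big)\le\pm\tilde b_t\quad(t\ge2).
$$

This is a deterministic block lower triangular system $Mx\le m$. We call $(z,y)\in X$ *feasible* if it satisfies this system. By (i), real vectors $x_1,\dots,x_{t-1}$ that satisfy the constraints of the first $t-1$ stages, followed by any real number $z_t$, can be completed stage by stage to a point of $S$. In particular, $S\ne\emptyset$. Moreover, by Lemma 2.1(b), the map $R$ changes none of the coordinates $z_t$.

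*Step 1: the conjugate.* By the definitions of $\rho$ and $\rho^*$,

$$
\rho^*(z^*)=\sup\{\langle z^*,z\rangle-\langle c,y\rangle:(z,y)\text{ feasible}\}.
$$

Apply Proposition 2.2 with $\gamma_t=(z_t^*,-c_t)$. Let $\lambda_t$ be the multiplier of $A_ty_t\le a_t$. Let $\mu_t$ be the difference of the multipliers of the two opposite inequalities, so that $\mu_t$ is free in sign. By (2), the $y$-components of $M^*\nu=\gamma$ are the equations in (6), and the $z$-components say that $\zeta(\mu)=z^*$. The objective $\langle\nu,m\rangle$ is the expectation in (9). This proves (9) and (10).

*Step 2: continuity.* Let $(z,y)$ be feasible and let $z'\in Z$. The pair $(z',y)$ violates the constraints by at most $\beta|z'-z|$, where $\beta=\max_t|b_t|$. Since $R$ does not change $z'$, (3) shows that $R(z',y)$ is a feasible pair $(z',y')$ with $\|y'-y\|\le K\beta\|z'-z\|$. Comparing costs and taking the infimum over $y$, we get

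$$
\rho(z')\le\rho(z)+K\beta\|c\|_*\|z'-z\|\qquad\text{for all }z,z'\in Z.\tag{11}
$$

Feasible pairs exist because $S\neq\emptyset$. Thus either $\rho\equiv-\infty$, or $\rho$ is finite and Lipschitz continuous on $Z$. In the second case $\rho$ is also convex, because the feasible pairs form a convex set and the cost is linear.

*Step 3: the representations.* By (ii), the constant pair $(u,v)$ belongs to $\Lambda$. Hence $\rho^*\not\equiv+\infty$ by (10), which excludes $\rho\equiv-\infty$. For $z\in Z$, the inequality $\rho(z)\ge\langle z^*,z\rangle-\rho^*(z^*)$ holds for every $z^*$. Equality holds when $z^*$ is a subgradient of $\rho$ at $z$, and (F2) provides one. This proves (8). Substituting (9) into (8) gives (7). ∎

In [GR12, Theorem 2.5], hypothesis (ii) is printed without the requirement $u_t\ge0$. The proof given there needs this requirement when it derives $\rho>-\infty$ from weak duality, and it cannot be dropped.

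*Example* 3.3. Let $T=2$ and let all data be scalars, with $c_1=A_1=B_{2,0}=b_2=1$ and the remaining ones zero. Complete recourse holds, and the equations in (ii) are solved by $u_1=-1$, $u_2=v_2=0$. However,

$$
\rho(z)=\inf\{y_1:y_1\le0,\ y_2=z_2\}=-\infty.
$$

The next statement shows that adding the sign condition loses nothing.

**Corollary 3.4.** *Let $\rho$ be given by* (1), *with $p\in[1,\infty)$, and assume complete recourse. If* (ii) *fails, then $\rho\equiv-\infty$ and $\Lambda=\emptyset$. Thus $\rho$ is finite if and only if* (ii) *holds. Formulas* (7)–(10) *hold in both cases, with suprema in place of the maxima when* (ii) *fails.*

*Proof.* If $(\lambda,\mu)\in\Lambda$, taking expectations in (6) gives (ii) with $u=\mathbb E[\lambda]$ and $v=\mathbb E[\mu]$. So if (ii) fails, then $\Lambda=\emptyset$. Steps 1 and 2 did not use (ii). By Step 1, formulas (9) and (10) hold and $\rho^*\equiv+\infty$. If $\rho$ were finite and continuous, a subgradient from (F2) would lie in $\operatorname{dom}(\rho^*)$. Step 2 therefore gives $\rho\equiv-\infty$, and both sides of (7) and (8) equal $-\infty$. ∎

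*Remark* 3.5. Step 1 uses only $S\ne\emptyset$. Formulas (9) and (10) for the conjugate thus remain valid without complete recourse, provided the constraints of (1) can be met for some $z$.

## 4. Conclusion.

The duality theorem for the risk measures (1) follows from the fact that a polyhedron admits a nonanticipative retraction satisfying an error bound. Together with the Hahn–Banach theorem, this retraction yields the conjugate. Together with complete recourse, it yields Lipschitz continuity as soon as the risk measure is finite. Dual feasibility, with nonnegative inequality multipliers, is then exactly the condition for finiteness.
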